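# Tolerable Packet Loss Ratios in Networked Control under Partial Eavesdropping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a noise-free linear plant whose control packets are sent at every step and replaced by zero when lost. The losses are chosen by an attacker who reads $p$ entries of the state and all but $s$ of the $m$ entries of the input. For $1\le p<s$ and almost every plant, we show that a randomized linear controller achieves almost sure stabilization, with convergence in finite time, under any given loss ratio below $1-p/s$. If the plant order is at least $m(2s+p)$, this is the exact threshold for finite-time convergence over all causal controllers. It is then also exact for asymptotic stabilization once the state matrix is multiplied by a sufficiently large constant. Without such scaling, it is exact up to $O(1/\nu)$ when a sufficiently large number $\nu$ of eigenvalues lie outside a fixed circle of radius greater than one. For these plants, deterministic controllers tolerate a ratio of only $O(1/\nu)$. Finally, for every plant without eigenvalues on the unit circle and every fixed set of leaked signals, we give a necessary and sufficient rank condition for all loss ratios below one to be tolerable.

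## I. Introduction

A feedback loop closed over a network can be broken by an adversary who jams the channel or makes a router discard packets. The designer needs to know what fraction of the packets may be lost before stabilization becomes impossible.

Cetinkaya, Ishii, and Hayakawa [1] described random and malicious losses by a single tail bound on the loss ratio. They derived a Lyapunov-type condition for almost sure stability, which was sharpened in [2]. A continuous-time counterpart is given in [3]. These are sufficient conditions for particular deterministic controllers. Attack ratios close to one can be handled by placing a predictor at the actuator [4]. We keep the architecture of [1], in which the actuator applies zero when no packet arrives.

The stability condition of [1] depends on the attacker's knowledge only through the resulting loss ratio. Remark 2.6 of that paper raises the case of an attacker who can read only some entries of the state and the input, for instance because the other entries are encrypted or routed differently. It does not determine how much such partial secrecy is worth.

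In this paper, we answer this question for noise-free plants with transmissions at every step. Suppose that the attacker reads $p$ of the $n$ state entries and all but $s$ of the $m$ input entries, where $1\le p<s$. The attacker knows the plant, the control law, and the initial state. It may select different entries at each step without the controller's knowledge. For almost every plant, we prove the following.

1. Every loss ratio below $1-p/s$ is tolerable, however unstable the plant is (Theorem 3.3).
2. If $n\ge m(2s+p)$, an attack with ratio $1-p/s$ prevents finite-time convergence under every causal controller. It makes the state unbounded if the state matrix is scaled by a large enough constant (Theorem 4.2).
3. If sufficiently many eigenvalues, say $\nu$, have modulus at least a fixed $\lambda>1$, the critical ratio is $1-p/s+O(1/\nu)$. For deterministic controllers it is $O(1/\nu)$ (Theorem 4.3).

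We also treat the combination with Bernoulli losses (Corollary 4.5). For arbitrary plants without eigenvalues on the unit circle, we determine exactly which fixed sets of signals may leak if every ratio below one is to be tolerable (Theorem 4.6).

The value $1-p/s$ has a simple origin. The attacker's uncertainty about the state is a subspace whose dimension behaves like a queue: each delivered packet adds $s$ dimensions, and each observation removes $p$. If the queue fills up, a controller that has guessed the losses can reach the origin without changing anything that the attacker sees beforehand. Wrong guesses, however, can be noticed, and they let the attacker save its resources. Our controller therefore guesses only rarely. For the converse, we show that the attacker can keep emptying the queue and still retain enough freedom to destabilize the plant.

Several earlier ideas are related to ours. Randomized transmission times were used against jamming in consensus problems [5], and controller–jammer games were studied in [6]. Stabilization under arbitrary adversarial switching is treated through norms in [7] and through subspace recursions in [8]. When nothing leaks, guessing reduces our problem to controllability along a known loss sequence, for which the role of roots of unity is known from [9], [10]. Our hidden inputs are the output-nulling inputs of stealthy attacks [11], used here by the defender. Their subspace recursion is a time-varying form of one from geometric control [12]. Subtracting leaked from delivered dimensions is familiar from wiretap and network coding [13], [14]. To our knowledge, stabilizability thresholds under partial eavesdropping have not been obtained before.

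Section II describes the problem and the attacker's uncertainty. Section III constructs the controller, and Section IV constructs the attacks. Examples and conclusions follow in Sections V and VI. An auxiliary attack lemma is proved in the Appendix.

We write $\mathbb N_0$ for the nonnegative integers, $\|\cdot\|$ for the Euclidean norm, and $a^+\triangleq\max\{a,0\}$. Intervals of time instants consist of integers. The binary entropy is $H(a)\triangleq-a\ln a-(1-a)\ln(1-a)$. "Almost every plant" refers to Lebesgue measure on the pairs $(A,B)$.

## II. Networked Control Problem and Characterization of the Attacker's Information

### A. Networked Control System

Consider the system

$$x(t+1)=Ax(t)+(1-l(t))Bu(t),\qquad x(0)=x_0,\quad t\in\mathbb N_0,\tag{1}$$

where $x(t)\in\mathbb R^n$ is the state, $u(t)\in\mathbb R^m$ is the transmitted input, and $l(t)\in\{0,1\}$ equals $1$ when the packet is lost. Transmissions are attempted at every step, as in [1, Section IV].

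A *controller* selects $u(t)$ as a measurable function of $x(0),\dots,x(t)$, the past losses, and a private random seed. It is *deterministic* if it does not use the seed.

### B. Network Characterization

The attacker has a finite nonempty set $\mathcal M$ of matrix pairs $(C,D)$, each satisfying

$$\operatorname{rank}C=p,\qquad \dim\ker D=s.$$

For example, $\mathcal M$ may consist of all selections of $p$ state entries and $m-s$ input entries. At time $t$, the attacker chooses $(C_t,D_t)\in\mathcal M$, observes

$$y(t)\triangleq\big(C_tx(t),\,D_tu(t)\big),\tag{2}$$

and then chooses $l(t)$.

An *attack rule* makes these choices as measurable functions of $x_0$, the observations received so far, and a random element $\omega$ independent of the controller's seed. The rule may be designed with knowledge of the plant and the control law. Random channel failures are included in $\omega$, so $l(\cdot)$ records losses of both kinds.

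Let $L(k)\triangleq\sum_{t=0}^{k-1}l(t)$. We use the loss condition of [1]. Since attacks may depend on $x_0$, we require it uniformly in $x_0$.

**Assumption 2.1.** For a given $\rho\in[0,1]$, the closed loop satisfies

$$\sum_{k=1}^\infty\sup_{x_0}\mathbb P[L(k)>\rho k]<\infty.\tag{3}$$

As in [1], the zero solution is *almost surely asymptotically stable* if two conditions hold. First, $x(t)\to0$ almost surely for every $x_0$. Second, for every $\epsilon>0$, the probability $\mathbb P[\sup_t\|x(t)\|>\epsilon]$ tends to zero as $x_0\to0$.

**Definition 2.2.** A ratio $\rho$ is *tolerable* if some controller achieves almost sure asymptotic stability under every attack rule satisfying (3). It is *tolerable in finite time* if, in addition, $x(t)=0$ for all sufficiently large $t$, almost surely. The *critical ratio* $\rho^*$ is the supremum of the tolerable ratios, or $0$ if there are none.

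### C. Uncertainty of the Attacker

A *pattern* is a finite sequence of triples $(C_t,D_t,l_t)$ with $(C_t,D_t)\in\mathcal M$ and $l_t\in\{0,1\}$. For a given pattern, define

$$U_0\triangleq\{0\},\qquad S_t\triangleq U_t\cap\ker C_t,\qquad U_{t+1}\triangleq AS_t+(1-l_t)B\ker D_t.\tag{4}$$

By induction, $U_t$ is the set of values $e(t)$ attained by solutions of

$$\begin{gathered}e(\tau+1)=Ae(\tau)+(1-l_\tau)Bv(\tau),\qquad e(0)=0,\\ C_\tau e(\tau)=0,\qquad D_\tau v(\tau)=0,\qquad 0\le\tau<t.\end{gathered}\tag{5}$$

Thus $U_t$ consists of the changes in $x(t)$ that can be produced without altering $y(0),\dots,y(t-1)$.

For $\lambda>0$, let $\Pi_\lambda$ be the spectral projection of $A$ associated with the eigenvalues of modulus at least $\lambda$.

**Definition 2.3.** The plant $(A,B)$ is *regular* for $\mathcal M$ if the following conditions hold.

(R1) For every pattern,

$$\dim U_{t+1}=\min\{n,\ \dim S_t+s(1-l_t)\},\qquad \dim S_t=(\dim U_t-p)^+.\tag{6}$$

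(R2) The matrix $A$ is invertible. For every $\lambda>0$, the matrix $\Pi_\lambda[B,AB,\dots,A^{\lfloor\nu/m\rfloor-1}B]$, where $\nu=\operatorname{rank}\Pi_\lambda$, has full column rank. This rank condition is void if $\nu<m$.

Regularity is preserved when $A$ is replaced by $cA$ with $c>0$.

**Lemma 2.4.** For every $\mathcal M$, almost every plant is regular.

*Proof.* We first construct one plant satisfying (R1), and then show that (R1) and (R2) hold almost everywhere.

Let $P$ be invertible, and let $F_d$ be the span of its first $d$ columns. Choose $(P,B)$ so that, for all $0\le d\le n$, $i\in\{0,1\}$, and all matrices $C$ and $D$ occurring in $\mathcal M$, the subspace $U=F_d+iB\ker D$ satisfies

$$\dim U=\min\{n,d+is\},\qquad \dim(U\cap\ker C)=(\dim U-p)^+.$$

These are finitely many full-rank conditions, each satisfied by almost every $(P,B)$. Let $\mathcal S$ be the finite family of the resulting subspaces $U\cap\ker C$. It contains $\{0\}$.

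Choose an invertible $Q$ whose first $\dim S$ rows define an injective map on $S$, for every $S\in\mathcal S$. Set

$$A_\epsilon\triangleq P\operatorname{diag}(1,\epsilon,\dots,\epsilon^{n-1})Q.$$

Fix a small compact neighborhood of each $S\in\mathcal S$ among the subspaces of dimension $d=\dim S$. For $S'$ in this neighborhood, $QS'$ is the graph of a uniformly bounded matrix over the first $d$ coordinates. The diagonal factor multiplies each entry of that matrix by a positive power of $\epsilon$. Hence $A_\epsilon S'\to F_d$ uniformly as $\epsilon\to0$.

Sums and intersections of subspaces are continuous at configurations in general position. For small $\epsilon$, every step $S_t\mapsto S_{t+1}$ of (4) therefore maps the chosen neighborhoods into the chosen neighborhoods and obeys (6). Since $S_0=\{0\}$, the plant $(A_\epsilon,B)$ satisfies (R1).

Next, fix a pattern and consider the first line of (5) with inputs $v(\tau)\in\ker D_\tau$. Let $a_t$ and $b_t$ be the ranks of the maps

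$$v\mapsto(C_0e(0),\dots,C_te(t)),\qquad v\mapsto(C_0e(0),\dots,C_{t-1}e(t-1),e(t)),$$

respectively. Then $a_0=b_0=0$, $\dim S_t=b_t-a_t$, and $\dim U_{t+1}=b_{t+1}-a_t$. For every plant, (4) gives

$$b_{t+1}\le\min\{a_t+n,\ b_t+s(1-l_t)\},\qquad a_{t+1}\le\min\{b_{t+1},\ a_t+p\}.$$

Condition (6) says that equality holds throughout. The right-hand sides are monotone, so the plant constructed above attains the largest possible value of every rank. The entries of both maps are polynomials in $(A,B)$. Thus the same ranks are attained outside the zero set of a nonzero polynomial. There are countably many patterns, so (R1) holds almost everywhere.

Finally, almost every $A$ has distinct nonzero eigenvalues. Its restriction to $\operatorname{Im}\Pi_\lambda$ then has a cyclic vector $b$. The matrix $B$ with columns $A^{j\lfloor\nu/m\rfloor}b$, $0\le j<m$, meets the rank condition in (R2), and hence so does almost every $B$. Each $A$ has finitely many projections $\Pi_\lambda$, and Fubini's theorem completes the proof. $\square$

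## III. Randomized Control Design

Let $\mathcal Z$ be an $A$-invariant subspace on which $A$ is Schur stable, and let $K$ be a gain with $K\mathcal Z=\{0\}$. We call $u=Kx$ the *nominal law*. It need not be stabilizing. Along a pattern, it produces the trajectory

$$\bar x(t+1)=(A+(1-l_t)BK)\bar x(t),\qquad \bar x(0)=\xi.$$

**Definition 3.1.** A pattern of length $T$ is *favorable* if there is $t^*\le T$ such that $\bar x(t^*)\in\mathcal Z+U_{t^*}$ for every $\xi$.

For a favorable pattern $\sigma$, choose a solution $v(t)=V_t\xi$, $t<t^*$, of (5) such that $\bar x(t^*)+e(t^*)\in\mathcal Z$. The maps $V_t$ can be taken linear and zero on $\mathcal Z$: solve on a basis of a complement of $\mathcal Z$, and note that $\bar x(t^*)\in\mathcal Z$ when $\xi\in\mathcal Z$. The *plan* for $\sigma$ is the input sequence

$$u(t)=\begin{cases}K\bar x(t)+V_t\xi,&0\le t<t^*,\\ 0,&t^*\le t<T.\end{cases}\tag{7}$$

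If the attacker follows $\sigma$, this plan gives $x=\bar x+e$ up to time $t^*$. The observations before $t^*$ are then exactly those of the nominal law, and $x(t^*)\in\mathcal Z$.

Our controller is specified by a nonempty set $\mathcal P$ of favorable patterns of length $T$ and a scalar $\delta\in(0,1/3)$. For each block $[kT,(k+1)T)$, it draws an independent private symbol $\Theta_k$ with

$$\mathbb P[\Theta_k=\mathrm{nom}]=1-\delta,\qquad \mathbb P[\Theta_k=\sigma]=\eta\triangleq\frac{\delta}{|\mathcal P|},\quad\sigma\in\mathcal P.\tag{8}$$

If $\Theta_k=\mathrm{nom}$, it uses the nominal law during the block. If $\Theta_k=\sigma$, it uses the plan for $\sigma$ with $\xi=x(kT)$. Once a block starts in $\mathcal Z$, all later inputs vanish and the state remains in $\mathcal Z$.

### A. Stability Analysis

**Lemma 3.2.** Let $r\in(0,1]$, and suppose that every pattern of length $T$ with fewer than $rT$ losses is favorable. Then every $\rho<r$ is tolerable. Moreover, under each attack rule satisfying (3), the state remains in $\mathcal Z$ after a random time whose expectation is bounded uniformly in $x_0$.

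*Proof.* Let $\mathcal P$ be the set of these patterns, and choose $\delta$ with $(1-3\delta)r>\rho$. Fix an attack rule satisfying (3).

Let $\sigma_k$ be the pattern that this rule would produce in block $k$, after the actual history, if $\Theta_k$ were $\mathrm{nom}$. For fixed $x_0$, it is measurable with respect to the $\sigma$-algebra $\mathcal F_k$ generated by $\omega,\Theta_0,\dots,\Theta_{k-1}$. Define the indicators

$$\chi_k\triangleq\mathbb 1[\sigma_k\in\mathcal P],\qquad \zeta_k\triangleq\mathbb 1[\Theta_k=\sigma_k].$$

Suppose that $\zeta_k=1$. By induction over the steps before $t^*$, the attacker receives the same observations as under the nominal law and makes the same choices. It therefore follows $\sigma_k$ during those steps, and $x((k+1)T)\in\mathcal Z$.

Since $\Theta_k$ is independent of $\mathcal F_k$, we have $\mathbb E[\zeta_k\mid\mathcal F_k]=\eta\chi_k$. Successive conditioning gives

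$$\mathbb E\prod_{k=0}^{M-1}(1-\zeta_k)(1-\eta)^{-\chi_k}=1.$$

Markov's inequality then yields

$$\mathbb P\Big[\sum_{k<M}\zeta_k=0,\ \sum_{k<M}\chi_k\ge\delta M\Big]\le(1-\eta)^{\delta M}.$$

By Hoeffding's inequality, the probability that more than $2\delta M$ of the first $M$ blocks use a plan is at most $e^{-2\delta^2M}$. Suppose that this does not happen and that $\sum_{k<M}\chi_k<\delta M$. Then at least $(1-3\delta)M$ blocks have both $\Theta_k=\mathrm{nom}$ and $\chi_k=0$. In each such block the actual pattern is $\sigma_k$, which contains at least $rT$ losses. Hence $L(MT)>\rho MT$. Combining these cases, we obtain

$$\mathbb P[x(MT)\notin\mathcal Z]\le(1-\eta)^{\delta M}+e^{-2\delta^2M}+\sup_{x_0}\mathbb P[L(MT)>\rho MT].\tag{9}$$

The right-hand side is independent of $x_0$ and summable in $M$. This proves the bound on the expected time, and also almost sure convergence to zero.

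There are finitely many linear plans and loss sequences within a block. Thus there is $\Gamma\ge1$ such that the state norm grows by at most a factor $\Gamma$ within each block, and $\|A^tz\|\le\Gamma\|z\|$ for all $z\in\mathcal Z$ and $t\in\mathbb N_0$. On the event $x(MT)\in\mathcal Z$, we have

$$\sup_t\|x(t)\|\le\Gamma^{M+1}\|x_0\|.$$

Choosing first $M$ large in (9), and then $\|x_0\|$ small, proves stability. $\square$

### B. Tolerable Loss Ratios

**Theorem 3.3.** Suppose that $p<s$ and that the plant is regular. Then every $\rho<1-p/s$ is tolerable in finite time by a controller of the form (7), (8).

*Proof.* Take $K=0$ and $\mathcal Z=\{0\}$. Choose $r\in(\rho,1-p/s)$ and $T$ with $(s(1-r)-p)T\ge n$.

Consider a pattern of length $T$ with fewer than $rT$ losses. If $U_t\ne\mathbb R^n$ for all $t\le T$, then (6) implies

$$\dim U_{t+1}\ge\dim U_t-p+s(1-l_t).$$

Summation gives $\dim U_T\ge(s(1-r)-p)T\ge n$, a contradiction. The pattern is therefore favorable, and Lemma 3.2 applies. $\square$

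**Remark 3.4.** This controller uses neither acknowledgments nor the attacker's choices from $\mathcal M$. Moreover, a plan can be computed from the state at its first predicted delivery, with zero input before that time. If that measurement is lost, the guess was already wrong. The theorem thus also covers the setting of [1], where $l(t)=1$ may indicate a lost state packet.

Special structure can allow higher ratios. Suppose that $\mathcal M=\{(C,D)\}$. The inputs that never become visible form the subspace

$$\mathcal V\triangleq\{v:\ Dv=0,\ CA^iBv=0\text{ for }0\le i<n\}.$$

Let $\mathcal X_{\rm s}$ be the spectral subspace of $A$ for the eigenvalues in the open unit disk. Let $q$ be the least common multiple of the orders of the roots of unity that occur as ratios of the remaining eigenvalues, with $q=1$ if there are none. Consider the rank condition

$$\mathcal R+\operatorname{Im}B=\mathbb R^n,\qquad\text{where}\quad \mathcal R\triangleq\mathcal X_{\rm s}+\sum_{i=0}^{n-1}A^{qi}B\mathcal V.\tag{10}$$

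**Proposition 3.5.** Let $\mathcal M=\{(C,D)\}$. For any plant satisfying (10), every $\rho<1$ is tolerable.

*Proof.* We use Schmidt's theorem [15]. It provides an integer $N=N(n)$ with the following property. If a complex linear recurrence sequence has order at most $n$, has nonzero characteristic roots, and no ratio of two distinct roots is a root of unity, then it either vanishes identically or has fewer than $N$ zeros.

We claim that, for any distinct $k_1,\dots,k_N\in\mathbb N_0$,

$$\mathcal X_{\rm s}+\sum_{i=1}^NA^{qk_i}B\mathcal V=\mathcal R.\tag{11}$$

The left-hand side is contained in $\mathcal R$ by the Cayley–Hamilton theorem. Let $z^{\rm T}$ annihilate it, and let $v\in\mathcal V$. The characteristic roots of $k\mapsto z^{\rm T}A^{qk}Bv$ are $q$th powers of eigenvalues of modulus at least one. By the choice of $q$, no ratio of two distinct roots is a root of unity. The sequence has $N$ zeros and so vanishes identically. Hence $z^{\rm T}$ annihilates $\mathcal R$, which proves (11).

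Take $\mathcal Z=\mathcal X_{\rm s}$. By (10), there is a gain $K$ with $K\mathcal Z=\{0\}$ and $\operatorname{Im}(A+BK)\subset\mathcal R$.

A pattern with at least $qN$ deliveries has $N$ delivery times that are congruent modulo $q$. Let $t^*-1$ be the last of them. Then $\bar x(t^*)\in\mathcal R$. Inputs from $\mathcal V$ at these times satisfy the constraints in (5), so (11) gives $\mathcal R\subset\mathcal Z+U_{t^*}$. The pattern is favorable. Lemma 3.2 now applies with $r=1-qN/T$, and $T$ may be arbitrarily large. $\square$

## IV. Attacker's Perspective

We now construct attacks that succeed against every causal controller. Each attack uses one fixed pair $(C,D)\in\mathcal M$ and works in consecutive time intervals, which we call *frames*. Time within a frame is counted from zero.

**Lemma 4.1.** Let the plant be regular, and suppose that the attacker knows the state at the start of a frame. Define

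$$d_0=0,\qquad d_{t+1}=\big(d_t+s(1-l(t))-p\big)^+.\tag{12}$$

If $d_T=0$, the attacker knows $x(T)$ before choosing $l(T)$. In particular, this holds if

$$\sum_{\tau<t}\big(s(1-l(\tau))-p\big)\ge0\quad\text{for }t\le T,\text{ with equality for }t=T.\tag{13}$$

*Proof.* Two trajectories consistent with the initial state and with $y(0),\dots,y(T)$ differ at time $T$ by an element of $S_T$. By (6), $\dim S_T\le d_T$. Under (13), $d_t$ equals the sum in (13) for every $t\le T$, so $d_T=0$. $\square$

### A. The Exact Threshold

We can now prove our main result. Its attack uses no losses beyond those needed to keep track of the state.

**Theorem 4.2.** Suppose that $1\le p<s$, that $n\ge m(2s+p)$, and that $(A,B)$ is regular.

1. A ratio $\rho$ is tolerable in finite time if and only if $\rho<1-p/s$.
2. There is $c_0$, depending on the plant, such that for every $c\ge c_0$, a ratio $\rho$ is tolerable for $(cA,B)$ if and only if $\rho<1-p/s$.

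*Proof.* Sufficiency in both parts is Theorem 3.3. For necessity, consider $(cA,B)$ with $c\ge1$.

We use $p+1$ frames, indexed by $i\in\{0\}\cup[s,s+p)$. Frame $i$ has length $T_i$ and set of delivery times $J_i$, defined as follows.

- Frame $0$ has $T_0=s$ and $J_0=[0,p)$.
- For $i\in[s,s+p)$, frame $i$ has $T_i=2s$, and $J_i$ consists of the first $2p$ elements of $[0,2s)\setminus\{i\}$.

Each frame satisfies (13). Indeed, the total sum is zero, and the partial sums first increase and then decrease, except for an isolated loss at time $i$ when $s\le i<2p$. Immediately after that loss, the sum is $i(s-p)-p>0$.

By Lemma 4.1, the attacker knows the state at every frame boundary. Furthermore, every concatenation of these frames satisfies

$$L(k)\le(1-p/s)k,\qquad k\in\mathbb N_0.\tag{14}$$

For a set $I$ of time instants, let $\mathcal B(I)\triangleq\sum_{t\in I}A^{-t-1}\operatorname{Im}B$. This subspace is unchanged when $A$ is replaced by $cA$. Define

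$$|x|\triangleq\operatorname{dist}\big(x,\mathcal B([0,p))\big),\qquad I_i\triangleq J_i\cup[T_i,T_i+p).$$

Every $I_i$ contains $[0,p)$ and is contained in $[0,2s+p)$. Also, $I_0=[0,p)\cup[s,s+p)$, while $i\notin I_i$ for $i\in[s,s+p)$. Hence $\bigcap_iI_i=[0,p)$.

By (R2) with $\Pi_\lambda$ equal to the identity, the subspaces $A^{-t-1}\operatorname{Im}B$, $0\le t<2s+p$, are independent. Therefore

$$\bigcap_i\mathcal B(I_i)=\mathcal B([0,p)).$$

Set $g_i(x)\triangleq\operatorname{dist}(A^{T_i}x,A^{T_i}\mathcal B(I_i))$. The seminorms $\max_ig_i$ and $|\cdot|$ have the same kernel. Consequently, there is $\gamma>0$, independent of $c$, such that

$$\max_ig_i(x)\ge\gamma|x|,\qquad x\in\mathbb R^n.$$

At a frame boundary with state $x$, the attacker selects a frame $i$ maximizing $g_i(x)$. Whatever the inputs are, the state at the next boundary is

$$x'=c^{T_i}A^{T_i}(x+z)\qquad\text{for some }z\in\mathcal B(J_i).$$

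Since $\mathcal B([0,p))=A^{T_i}\mathcal B([T_i,T_i+p))$, it follows that

$$|x'|\ge c^{T_i}g_i(x)\ge c^s\gamma|x|.\tag{15}$$

The subspace $\mathcal B([0,p))$ has dimension $mp<n$. For $x_0$ outside it, (15) shows that the state is nonzero at every frame boundary. With $c=1$, this proves part 1. If $c^s\gamma>1$, the state at the frame boundaries diverges exponentially, which proves part 2. In both cases, (14) ensures (3) for every $\rho\ge1-p/s$. $\square$

Some lower bound on $n$ is unavoidable. If $\operatorname{rank}B=n$, a single delivered packet can bring the state to zero.

### B. Plants with Many Unstable Modes

The constant $c_0$ depends on the plant. The next result needs no scaling and applies to modes that are only slightly unstable, provided that there are enough of them.

Set $(\rho_0,h)\triangleq(1-p/s,\,s)$ if $p<s$, and $(\rho_0,h)\triangleq(0,1)$ if $p\ge s$.

**Theorem 4.3.** Let the plant be regular, and let $\nu$ be the number of eigenvalues of modulus at least $\lambda>1$. Suppose that

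$$w\triangleq\Big\lfloor\frac{\nu}{mh}\Big\rfloor\ge2,\qquad H(1/w)<h\ln\lambda.\tag{16}$$

Then

$$\rho_0\le\rho^*\le\rho_0+\frac1w.$$

Moreover, if (16) holds with $h=1$, no deterministic controller tolerates a ratio above $1/\lfloor\nu/m\rfloor$, regardless of $p$ and $s$.

*Proof.* The lower bound is Theorem 3.3 when $p<s$, and is trivial otherwise.

For the upper bound, use frames of length $h$. In a *closed* frame, all packets are dropped. In an *open* frame, the first $p$ packets are delivered and the rest dropped if $p<s$, while the single packet is delivered if $p\ge s$. In each case $d_h=0$, so the attacker knows the state at all frame boundaries.

On $Y\triangleq\operatorname{Im}\Pi_\lambda$, define

$$\xi(k)\triangleq\Pi_\lambda x(kh),\qquad F\triangleq A^h|_Y,\qquad G\triangleq\Pi_\lambda\sum_{t<h}A^t\operatorname{Im}B.$$

A closed frame gives $\xi(k+1)=F\xi(k)$, and an open frame gives $\xi(k+1)\in F\xi(k)+G$. By (R2), the subspaces $G,FG,\dots,F^{w-1}G$ are independent. Hence Lemma A.1 applies with $\Lambda=\lambda^h$.

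For any $\epsilon\in(1/w,1)$, that lemma makes the state unbounded whenever $\Pi_\lambda x_0\ne0$, while closing at most $\kappa+\epsilon k$ of the first $k$ frames. For other initial states, let the attacker drop nothing. Then $L(t)\le(\rho_0+\epsilon)t+\kappa'$ with $\kappa'$ independent of $x_0$. Thus (3) holds for every $\rho>\rho_0+\epsilon$. Letting $\epsilon\downarrow1/w$ proves the upper bound.

Against a deterministic controller, the attacker can compute the state from $x_0$ and the past losses. The same argument then applies with frames of length one and no loss in an open frame. $\square$

For fixed $m$ and $\lambda$, condition (16) holds for all sufficiently large $\nu$. In that limit, the critical ratio tends to $\rho_0$, while the ratio tolerated by deterministic controllers tends to zero.

**Remark 4.4.** This advantage does not extend to moments of order at least one. Suppose that a randomized controller makes $\mathbb E\|x(t)\|$ finite and convergent to zero for every $x_0$ and every deterministic loss sequence satisfying (3), where $\rho>0$. Average $Bu(t)$ over the seed, for fixed $x_0$ and past losses. This gives a deterministic controller with state $\mathbb E x(t)$, to which the last attack in the proof of Theorem 4.3 applies. The choice of almost sure stability in [1] is therefore essential here.

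We next separate random from malicious losses. Let $l=\max\{l_{\rm R},l_{\rm M}\}$. Suppose that $l_{\rm R}$ is a Bernoulli process with loss probability $\pi<1$, independent of the private randomness of both players. Suppose also that the number of attacks, $L_{\rm M}(k)\triangleq\sum_{t<k}l_{\rm M}(t)$, satisfies (3) with a ratio $\rho_{\rm M}\in(0,1)$. We consider two cases.

(i) The attacker learns $l_{\rm R}(t)$ before choosing $l_{\rm M}(t)$. Set $\bar\rho\triangleq\pi+\rho_{\rm M}$.

(ii) The attacker learns $l_{\rm R}(t)$ only after that choice. Set $\bar\rho\triangleq\pi+(1-\pi)\rho_{\rm M}$.

These are the two expressions for the combined loss ratio in [1, Propositions 2.5 and 2.4]. Both give asymptotically exact stabilizability conditions.

**Corollary 4.5.** Let $1\le p<s$, and let the plant be regular. In each of the two cases, the following hold.

1. If $\bar\rho<1-p/s$, some controller achieves almost sure asymptotic stability under all such attacks.
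2. If $\bar\rho>1-p/s$ and $\lambda>1$, there is $\nu_0=\nu_0(m,p,s,\pi,\rho_{\rm M},\lambda)$ such that no controller does so when at least $\nu_0$ eigenvalues have modulus at least $\lambda$.

*Proof.* In case (i), $L(k)\le L_{\rm M}(k)+\sum_{t<k}l_{\rm R}(t)$. In case (ii),

$$L(k)=\pi k+(1-\pi)L_{\rm M}(k)+\sum_{t<k}(1-l_{\rm M}(t))(l_{\rm R}(t)-\pi),$$

and the last sum is a martingale with bounded increments. In either case, the Azuma–Hoeffding inequality gives (3) for every $\rho>\bar\rho$. Part 1 follows from Theorem 3.3.

For part 2, choose $\alpha\in(0,1)$ such that

$$1-\bar\rho<\alpha(1-\pi)<p/s.$$

Blocking one step takes an expected number $\theta$ of attacks, where $\theta=1-\pi$ in case (i) and $\theta=1$ in case (ii). The left inequality is equivalent to $\theta(1-\alpha)<\rho_{\rm M}$.

Define an open frame of length $h$ as follows. The attacker blocks every step $t\ge\alpha h$. It leaves an earlier step alone, unless a delivery there would give $d_{t+1}>p(h-t-1)$ in (12). This maintains $d_t\le p(h-t)$, so $d_h=0$.

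Without early intervention, the strong law of large numbers gives

$$d_t\le t\big((1-\pi)s-p\big)^++o(h)$$

uniformly over $t\le\alpha h$, almost surely. Since $\max\{\alpha(1-\pi)s,\alpha p\}<p$, the probability of an early intervention tends to zero as $h\to\infty$. We can therefore fix $h$ and $\epsilon>0$ so that an open frame uses at most $(\rho_{\rm M}-2\epsilon)h$ attacks in expectation.

Choose $\nu_0$ so that (16) holds for this $h$, with $1/w<\epsilon$, whenever $\nu\ge\nu_0$. As in Theorem 4.3, the attacker makes the state unbounded while closing at most $\kappa+\epsilon k$ of the first $k$ frames.

The number of attacks that a frame would use if it were open depends only on the random losses in that frame. These numbers are bounded, independent, and identically distributed. A closed frame uses at most $h$ attacks. Hoeffding's inequality now shows that $L_{\rm M}$ satisfies (3) with ratio $\rho_{\rm M}$. $\square$

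### C. Signals That Must Be Protected

Our last result requires neither regularity nor a large plant order.

**Theorem 4.6.** Let $\mathcal M=\{(C,D)\}$, and suppose that $A$ has no eigenvalue on the unit circle. Then $\rho^*=1$ if and only if (10) holds.

*Proof.* Sufficiency is Proposition 3.5. Suppose that (10) fails.

The subspace $\mathcal R$ is $A^q$-invariant and contains $\mathcal X_{\rm s}$. The map $F$ induced by $A^q$ on $Y\triangleq\mathbb R^n/\mathcal R$ therefore has all its eigenvalues outside the closed unit disk. The image $G$ of $\operatorname{Im}B$ in $Y$ is a proper subspace. Define

$$|\xi|\triangleq\operatorname{dist}(\xi,G),\qquad |\xi|_*\triangleq\max_{0\le i<n}|F^i\xi|.$$

By the Cayley–Hamilton theorem, the kernel of $|\cdot|_*$ is $F$-invariant. On the quotient by this kernel, $|\cdot|_*$ is a norm and $F^{-j}\to0$ as $j\to\infty$. We can thus fix $j\ge n$ such that

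$$\max_{0\le i<n}|F^{j+i}\xi|=|F^j\xi|_*\ge2|\xi|_*\ge2|\xi|,\qquad\xi\in Y.\tag{17}$$

The attacker allows deliveries only at times of the form $kq-1$, spaced at least $n$ steps apart. Let $\xi(k)$ be the class of $x(kq)$ in $Y$.

After a delivery at time $t=kq-1$, the observations $Du(t)$ and $Cx(t+1),\dots,Cx(t+n)$ determine $u(t)$ modulo $\mathcal V$. This follows by induction over the deliveries, because earlier ambiguities in $\mathcal V$ never affect the observations. All these ambiguities change $x(kq)$ only by elements of $\sum_iA^{qi}B\mathcal V\subset\mathcal R$. The attacker therefore knows $\xi(k)$ by time $t+n$.

It selects an index $i$ attaining the maximum in (17) for $\xi(k)$, and allows the next delivery at time $t+(j+i)q\ge t+n$. The procedure starts from the known value $\xi(0)$, with $t=-1$. For all inputs,

$$|\xi(k+j+i)|=|F^{j+i}\xi(k)|\ge2|\xi(k)|.$$

The state is unbounded whenever $\xi(0)\notin G$. Deliveries are at most $(j+n)q$ steps apart, so

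$$\rho^*\le1-\frac1{(j+n)q}<1.\qquad\square$$

If $(C,A)$ is observable, then $B\mathcal V=\{0\}$. In that case, (10) requires at least as many inputs as unstable modes, even if only one scalar signal leaks.

## V. Illustrative Examples

*A) Example 1.* Let $m=2$. Suppose that both inputs are secret and that the attacker reads one state entry of its choice at each step, so that $s=2$ and $p=1$.

For almost every $(A,B)$ with $n=10$ and all sufficiently large $c$, Theorem 4.2 gives $\rho^*=1/2$ for $(cA,B)$. By Theorem 4.3, deterministic controllers tolerate at most $1/5$. The bound $1/5$ applies to all controllers if one of the two inputs leaks as well.

Now consider instead a regular plant with $200$ eigenvalues of modulus at least $1.1$. Since $H(1/50)<0.1<2\ln1.1$, Theorem 4.3 yields

$$0.5\le\rho^*\le0.52.$$

Since also $H(1/100)<0.06<\ln1.1$, no deterministic controller tolerates a ratio above $0.01$.

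*B) Example 2.* Consider

$$A=\operatorname{diag}(2,3,4),\qquad B=\begin{bmatrix}1&0\\0&1\\0&1\end{bmatrix},$$

for which $q=1$. Suppose that the attacker reads $x_1$ and $u_1$. Then $\mathcal V$ is the second input direction, and $\mathcal R$ is the plane $x_1=0$. Condition (10) holds, so every ratio below one is tolerable.

Suppose instead that the attacker reads only $x_2$. Then $\mathcal V$ is the first input direction, and $\mathcal R+\operatorname{Im}B$ has dimension two. Theorem 4.6 gives $\rho^*<1$. For this structured plant, leaking $x_2$ alone is more harmful than leaking both $x_1$ and $u_1$.

## VI. Conclusion

We related the tolerable packet loss ratio to the information available to the attacker. For $1\le p<s$ and almost every plant, randomized linear control tolerates every ratio below $1-p/s$. When $n\ge m(2s+p)$, this threshold is exact for finite-time convergence, and for asymptotic stabilization after sufficient scaling of the state matrix. It is also the limiting threshold as the number of eigenvalues of modulus at least a fixed $\lambda>1$ grows. For fixed leaked signals and plants without eigenvalues on the unit circle, a rank condition decides whether all ratios below one are tolerable.

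Our controller establishes what is achievable, but its settling time can be very long. We have not determined the exact asymptotic threshold for plants with few or weakly unstable modes. The effects of disturbances, model errors, and noisy eavesdropping also remain to be studied.

## References

[1] A. Cetinkaya, H. Ishii, and T. Hayakawa, "Networked control under random and malicious packet losses," *IEEE Trans. Autom. Control*, vol. 62, 2017. arXiv:1606.05245.

[2] A. Cetinkaya, H. Ishii, and T. Hayakawa, "Analysis of stochastic switched systems with application to networked control under jamming attacks," *IEEE Trans. Autom. Control*, vol. 64, 2019. arXiv:1704.07647.

[3] C. De Persis and P. Tesi, "Input-to-state stabilizing control under denial-of-service," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[4] S. Feng and P. Tesi, "Resilient control under denial-of-service: Robust design," *Automatica*, vol. 79, 2017.

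[5] A. Cetinkaya, K. Kikuchi, T. Hayakawa, and H. Ishii, "Randomized transmission protocols for protection against jamming attacks in multi-agent consensus," *Automatica*, vol. 117, 2020. arXiv:1802.01281.

[6] V. Ugrinovskii and C. Langbort, "Controller–jammer game models of denial of service in control systems operating over packet-dropping links," *Automatica*, vol. 84, 2017. arXiv:1706.01559.

[7] J. Hu, J. Shen, and D. Lee, "Resilient stabilization of switched linear control systems against adversarial switching," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[8] F. Picchiotti, T. Alves Lima, and A. Girard, "Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems," arXiv:2604.26455, 2026.

[9] S. Y. Park and A. Sahai, "Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling," arXiv:1308.6107, 2013.

[10] R. M. Jungers, A. Kundu, and W. P. M. H. Heemels, "Observability and controllability analysis of linear systems subject to data losses," *IEEE Trans. Autom. Control*, vol. 63, 2018.

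[11] A. Teixeira, I. Shames, H. Sandberg, and K. H. Johansson, "A secure control framework for resource-limited adversaries," *Automatica*, vol. 51, pp. 135–148, 2015.

[12] G. Basile and G. Marro, *Controlled and Conditioned Invariants in Linear System Theory*. Prentice Hall, 1992.

[13] L. H. Ozarow and A. D. Wyner, "Wire-tap channel II," *AT&T Bell Lab. Tech. J.*, vol. 63, 1984.

[14] H. Yao, D. Silva, S. Jaggi, and M. Langberg, "Network codes resilient to jamming and eavesdropping," arXiv:1001.3714, 2010.

[15] W. M. Schmidt, "The zero multiplicity of linear recurrence sequences," *Acta Math.*, vol. 182, pp. 243–282, 1999.

[16] C. A. Rogers and G. C. Shephard, "Convex bodies associated with a given convex body," *J. London Math. Soc.*, vol. 33, pp. 270–281, 1958.

[17] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, pp. 1–8, 1956.

## Appendix

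The following lemma shows that an attacker who knows the state needs to close only a few frames.

**Lemma A.1.** Let $F$ be a linear map on a nonzero Euclidean space $Y$, with all eigenvalues of modulus at least $\Lambda$. Let $G\subset Y$ be a subspace such that $G,FG,\dots,F^{w-1}G$ are independent, where $w\ge2$ and $H(1/w)<\ln\Lambda$.

For every $\epsilon\in(1/w,1)$, there are a constant $\kappa$ and a rule selecting $j(k)\in\{0,1\}$ from $\xi(0),\dots,\xi(k)$ with the following property. Every solution of

$$\xi(k+1)\in F\xi(k)+(1-j(k))G,\qquad\xi(0)\ne0,$$

is unbounded and satisfies $\sum_{i<k}j(i)\le\kappa+\epsilon k$ for all $k$.

We use a volume inequality. Let $\Omega$ be a convex body in a $d$-dimensional Euclidean space, symmetric about the origin. Let $E$ be an $r$-dimensional subspace, and let $Q$ be the orthogonal projection onto $E^\perp$. Then

$$\operatorname{vol}_d\Omega\le\operatorname{vol}_r(\Omega\cap E)\operatorname{vol}_{d-r}(Q\Omega)\le\binom dr\operatorname{vol}_d\Omega,\tag{18}$$

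where zero-dimensional volume equals one. The left inequality follows from Fubini's theorem, because the central section is the largest by the Brunn–Minkowski inequality. The right inequality is due to Rogers and Shephard [16]. The adjustment of the multiplier in the last step below follows the idea of Blackwell's approachability argument [17].

*Proof.* The attacker plays in rounds. For a round with $\tau$ steps, $b$ of which have $j=1$, let $\Delta\triangleq b-\epsilon\tau$. We first show that, for each $\mu\ge0$ and each initial state $\xi\ne0$, the attacker can force a final state $\xi'$ with

$$\ln\|\xi'\|-\ln\|\xi\|\ge1+\mu\Delta.\tag{19}$$

*Step 1: A fixed multiplier.* Set $\varphi\triangleq e^{\mu(1-\epsilon)}$ and $\beta\triangleq e^{-\mu\epsilon}$. Define $W_0\triangleq\|\cdot\|$ and

$$W_{k+1}(\xi)\triangleq\max\Big\{\|\xi\|,\ \varphi^{-1}W_k(F\xi),\ \beta^{-1}\min_{g\in G}W_k(F\xi+g)\Big\}.$$

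These functions form a nondecreasing sequence of norms. The three terms correspond to ending the round, choosing $j=1$, and choosing $j=0$. By always following a maximizing term, the attacker ends the round within $k$ steps and guarantees

$$e^{-\mu\Delta}\|\xi'\|\ge W_k(\xi).\tag{20}$$

Let $W\triangleq\sup_kW_k$ and $\mathcal N\triangleq\{\xi:W(\xi)<\infty\}$. Then $\mathcal N$ is a subspace, and $W$ is a norm on it. We claim that $\mathcal N=\{0\}$.

The recursion gives $W(F\xi)\le\varphi W(\xi)$, so $\mathcal N$ is $F$-invariant. For $\xi\in\mathcal N$, the sets

$$\{g\in G:\ W_k(F\xi+g)\le\beta W(\xi)\}$$

are nonempty, compact, and nested. A common point $g$ satisfies $W(F\xi+g)\le\beta W(\xi)$, and hence belongs to $E\triangleq G\cap\mathcal N$.

Suppose that $d\triangleq\dim\mathcal N>0$, and let $r\triangleq\dim E$. The subspaces $E,FE,\dots,F^{w-1}E$ are independent and lie in $\mathcal N$, so $r/d\le1/w$.

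Let $\Omega$ be the unit ball of $W$ in $\mathcal N$, and let $Q$ be the orthogonal projection onto the orthogonal complement of $E$ in $\mathcal N$. We have shown that

$$F\Omega\subset\varphi\Omega,\qquad QF\Omega\subset\beta Q\Omega.$$

Applying the left inequality of (18) to $F\Omega$ and the right one to $\Omega$, we obtain

$$\Lambda^d\le\big|\det(F|_{\mathcal N})\big|\le\binom dr\varphi^r\beta^{d-r}\le e^{dH(r/d)}e^{\mu(r-\epsilon d)}\le e^{dH(1/w)}.$$

This contradicts $H(1/w)<\ln\Lambda$. Thus $W_k(\xi)\to\infty$ for every $\xi\ne0$.

*Step 2: Large multipliers.* For $0\le i<w$, let $G_i$ be the sum of the subspaces $F^{w-1-k}G$ over $0\le k<w$, $k\ne i$. Independence gives $\bigcap_iG_i=\{0\}$. Hence there is a constant $a\ge0$ such that

$$\max_i\operatorname{dist}(F^w\xi,G_i)\ge e^{-a}\|\xi\|,\qquad\xi\in Y.$$

In a round of $w$ steps, the attacker chooses $j=1$ only at a maximizing index $i$. Then $\|\xi'\|\ge e^{-a}\|\xi\|$ and $\Delta=1-\epsilon w<0$. This round satisfies (19) whenever

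$$\mu\ge\bar\mu\triangleq\frac{1+a}{\epsilon w-1}.$$

*Step 3: A uniform round length.* Changing $\mu$ to $\mu'$ changes $W_k$ by a factor of at most $e^{k|\mu-\mu'|}$. Thus $W_k(\xi)$ is jointly continuous in $(\mu,\xi)$. By Step 1, the increasing open sets on which $W_k(\xi)>e$ cover the compact set $[0,\bar\mu]\times\{\|\xi\|=1\}$. There is therefore $T\ge w$ such that $W_T\ge e\|\cdot\|$ for all $\mu\in[0,\bar\mu]$.

By (20) and Step 2, for every $\mu\ge0$ there is a round of between $1$ and $T$ steps that satisfies (19). For $\mu\ge\bar\mu$, we always use the round from Step 2, which has $\Delta<0$.

*Step 4: Adjusting the multiplier.* Let $Z\triangleq\sum_{i<k}j(i)-\epsilon k$ be the current excess. At the start of each round, the attacker sets $\mu=Z^+/T^2$. Define

$$\Phi(Z)\triangleq\frac{(Z^+)^2}{2T^2}.$$

Since $|\Delta|\le T$, we have $\Phi(Z+\Delta)-\Phi(Z)\le\mu\Delta+1/2$. By (19), the quantity $\ln\|\xi\|-\Phi(Z)$ increases by at least $1/2$ in every round. As $\Phi\ge0$, the state is unbounded.

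Finally, a round that starts with $Z\ge\bar\mu T^2$ decreases $Z$, and any other round increases it by at most $T$. Hence $Z\le\bar\mu T^2+T$ at all round boundaries, and $Z\le\kappa\triangleq\bar\mu T^2+2T$ at all times. $\square$
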